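\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathtt{h}}
\newcommand{\graph}{\mathtt{G}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\BMS}{\mathrm{BMS}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\da}{\mathsf{a}}
\newcommand{\dc}{\mathsf{c}}
\newcommand{\de}{\mathrm{d}}

\begin{document}
\title{A Short Proof of the Area Bound on the MAP Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\'easson, Montanari, Richardson and Urbanke proved that, for an LDPC ensemble
used over a smooth and degraded family of binary memoryless symmetric channels,
the area under the belief propagation GEXIT curve bounds the conditional entropy
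from below, and hence the maximum a posteriori (MAP) threshold from above. Their
proof establishes the generalized area theorem and then compares two GEXIT
functions. We derive the same bound from one chain rule inequality for a pair of
channel outputs, one degraded with respect to the other. The proof uses neither
the area theorem, nor the MAP GEXIT function, nor any property of GEXIT kernels.
It does not require the rate to converge to the design rate. Combined with
density evolution, the same inequality gives a version of the bound for degraded
families that need not be smooth.
\end{abstract}

\begin{IEEEkeywords}
area theorem, belief propagation, conditional entropy, GEXIT function,
maximum a posteriori threshold, physical degradation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{ver} the binary erasure channel (BEC), the area under the EXIT
curve of a code equals its rate \cite{AKtB04}. It was observed in \cite{MeU03}
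that this identity limits what maximum a posteriori (MAP) decoding can achieve
with a low-density parity-check (LDPC) ensemble. The EXIT curve of belief
propagation (BP) lies above that of the MAP decoder, and it is easy to compute.
Integrate it from the right until the area equals the rate: the point reached is
an upper bound on the MAP threshold.

M\'easson, Montanari, Richardson and Urbanke \cite{MMRU04,MMRU05} carried this
result over to every smooth and degraded family of binary memoryless symmetric
(BMS) channels. They introduced generalized EXIT (GEXIT) functions for this
purpose and proved that
\begin{equation}\label{eq:main}
\liminf_{n\to\infty}\frac1n\,\E_{\graph}\bigl[H(X\mid Y(\ent))\bigr]
\;\ge\; r-\int_{\ent}^{1} g^{\BP}(t)\,\de t .
\end{equation}
Here $r$ is the design rate, $\ent$ is the channel entropy, and $g^{\BP}$ is the
BP GEXIT function. Together with the threshold bound that it implies, this is
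Theorem~5 of \cite{MMRU05}, the central consequence of the generalized area
theorem and the subject of the present paper.

The proof in \cite{MMRU05} has four stages.
\begin{enumerate}
\item[(i)] Each bit is given its own channel parameter, and the differential of
the entropy is written as a sum of MAP GEXIT functions (Theorem~1 there, with
Lemma~2 for differentiability).
\item[(ii)] Each of these partial derivatives is shown to increase when the MAP
estimate is replaced by the BP estimate (Lemmas~4, 5 and~9 and Corollary~2).
\item[(iii)] GEXIT functions are shown to take values in $[0,1]$, by computing
their kernel and proving that it is monotone and concave (Lemmas~3 and~6 and an
appendix).
\item[(iv)] The comparison is integrated, and Fatou's lemma is applied.
\end{enumerate}
The later accounts known to us \cite{Mon05b,Mea06,RiU08} also go through the MAP
GEXIT function. So does Macris \cite{Mac05}, who obtains (ii) for the Gaussian
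channel from correlation inequalities. Related lower bounds on the entropy follow
from the interpolation method \cite{Mon05,KuM09}, by longer arguments and under
restrictions on the degrees or on the channel.

\subsection{Overview of Results}

We replace stages (i)--(iii) by one inequality, Lemma~\ref{lem:increment}, which
contains no derivative. Suppose that a receiver holds the output $Z$ of a
memoryless channel and is then shown a less noisy output $Y$, from which $Z$ was
obtained by degradation. We bound the information gained by predicting each $Y_i$
separately from $Z$. Any predictor gives a valid bound. The predictor that ignores
the code shows that the entropy is a Lipschitz function of the channel entropy.
The BP predictor shows that its slope is at most the BP GEXIT function.
Integration then gives \eqref{eq:main}.

This proves Theorem~5 of \cite{MMRU05} in full, and without its assumption that
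the rate converges to the design rate. The entire proof consists of
Lemma~\ref{lem:increment} and the proof of Theorem~\ref{theo:main}.

The ingredients are classical, and the contribution is to see that they suffice.
For the predictor that ignores the code, Lemma~\ref{lem:increment} is the
single-letter bound in Wyner's converse for the wire-tap channel \cite{Wyn75}.
Writing an entropy increment as a conditional mutual information is the
incremental channel method of Guo, Shamai and Verd\'u \cite{GSV05}. The idea of
substituting the BP estimate for the MAP estimate is due to
\cite{MeU03,MMRU04}, and Lemma~5 of \cite{MMRU05} is a data processing inequality
for the entropy increment of a single bit.

\subsection{Paper Outline}

Section~\ref{sec:review} recalls the definitions that enter the statement.
Section~\ref{sec:increment} proves the inequality, and Section~\ref{sec:bound}
deduces the theorem. The next two sections are complements. In
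Section~\ref{sec:nonsmooth} we remove the smoothness assumption. In
Section~\ref{sec:area} we relate the argument to the area theorem itself.
We conclude in Section~\ref{sec:conclusion}.

\section{Review and Notations}\label{sec:review}

Entropies are in bits. Input alphabets are finite, and channel outputs may be
discrete or real-valued. We write $Y_{\sim i}=(Y_j)_{j\ne i}$ and
$Y_{<i}=(Y_j)_{j<i}$, and similarly for other index sets.

A family $\{\BMS(t)\}_{t\in[0,1]}$ is always parameterized by entropy: a uniform
bit observed through $\BMS(t)$ has conditional entropy $t$. In particular, the
output of $\BMS(1)$ is independent of its input. The family is \emph{degraded}
if, whenever $s<t$, the channel $\BMS(t)$ is the concatenation of $\BMS(s)$ with
some further channel.

Fix a degree distribution pair $(\lambda,\rho)$ of polynomials, with design rate
$r=1-\int\!\rho/\int\!\lambda$. Let $\graph$ be uniform in the finite ensemble
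$\mathrm{LDPC}(n,\lambda,\rho)$. Let $X\in\{\pm1\}^n$ be a uniform codeword of
$\graph$, and let $Y(t)$ be the result of sending $X$ through $\BMS(t)$.
Entropies are computed for fixed $\graph$, and we set
\[
f_n(t)=\frac1n\,\E_{\graph}\bigl[H(X\mid Y(t))\bigr].
\]
Since the code is linear, each bit $X_i$ is either uniform or constant. Since it
is defined by $n(1-r)$ checks, its dimension is at least $nr$, so that
$f_n(1)\ge r$.

Let $\Phi_i^{\ell}(t)$ be the extrinsic estimate of $X_i$ after $\ell$ iterations
of BP. As in \cite{MMRU05}, \emph{extrinsic} means that it is a function of
$Y_{\sim i}(t)$.\footnote{On a graph with short cycles, run the decoder with the
$i$th output erased. This has no effect when the computation graph of bit $i$ is
a tree.} The proof of Theorem~\ref{theo:main} uses nothing else about the
decoder.

\begin{definition}[BP GEXIT Function]\label{def:bpgexit}
Following \cite[Definitions~5 and~6]{MMRU05}, let
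\begin{align}
g_n^{\BP,\ell}(t)&=\frac1n\,\E_{\graph}\sum_{i=1}^n
\frac{\partial}{\partial s}
H\bigl(X_i\mid Y_i(s),\Phi_i^{\ell}(t)\bigr)\Big|_{s=t},\label{eq:bpgexit}\\
g^{\BP}(t)&=\lim_{\ell\to\infty}\,\lim_{n\to\infty} g_n^{\BP,\ell}(t).\nonumber
\end{align}
In \eqref{eq:bpgexit}, bit $i$ is sent through $\BMS(s)$ and all other bits
through $\BMS(t)$.
\end{definition}

Discussion: This definition is made in \cite{MMRU05} for \emph{smooth} families,
those for which averages of bounded continuously differentiable functions of the
channel output are continuously differentiable in the parameter. For us,
smoothness only provides the setting in which $g^{\BP}$ is defined. It is not
invoked in any proof.

\begin{definition}[MAP Threshold]
We set $\ent^{\MAP}=\inf\{\ent\in[0,1]:\liminf_{n}f_n(\ent)>0\}$, with
$\inf\emptyset=1$.
\end{definition}

\section{An Inequality for Entropy Increments}\label{sec:increment}

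\begin{lemma}[Increment Bound]\label{lem:increment}
Let $X=(X_1,\dots,X_n)$ have any distribution on $\mathcal X^n$, with
$\mathcal X$ finite. Obtain $Y$ by passing $X$ through a memoryless channel, and
obtain $Z$ by passing $Y$ through a second memoryless channel. For each $i$, let
$\Phi_i$ be any function of $Z_{\sim i}$. Then
\begin{equation}\label{eq:increment}
0\le H(X\mid Z)-H(X\mid Y)\le
\sum_{i=1}^n\bigl[H(X_i\mid Z_i,\Phi_i)-H(X_i\mid Y_i,\Phi_i)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Since $X\to Y\to Z$ is a Markov chain, the middle term equals
$I(X;Y\mid Z)\ge0$. By the chain rule,
\begin{align*}
I(X;Y\mid Z)&=\sum_i I(X;Y_i\mid Z,Y_{<i})\\
&\overset{(a)}{\le}\sum_i I(X,Z,Y_{<i};Y_i\mid Z_i,\Phi_i)\\
&\overset{(b)}{=}\sum_i I(X_i;Y_i\mid Z_i,\Phi_i).
\end{align*}
In $(a)$ we added $I(Z,Y_{<i};Y_i\mid Z_i,\Phi_i)\ge0$ to the $i$th term, noting
that $(Z_i,\Phi_i)$ is a function of $Z$. Step $(b)$ holds because the channels
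are memoryless: given $(X_i,Z_i)$, the symbol $Y_i$ is independent of
$(X,Y_{\sim i},Z_{\sim i})$. Finally, $Z_i$ is independent of $(X_i,\Phi_i)$
given $Y_i$, so the $i$th term of the last sum is the $i$th bracket in
\eqref{eq:increment}.
\end{proof}

Discussion: For finite output alphabets the lemma is just the subadditivity of
entropy. Indeed $I(X;Y\mid Z)=H(Y\mid Z)-H(Y\mid X,Z)$. The first term is at most
$\sum_iH(Y_i\mid Z_i,\Phi_i)$, and the second equals
$\sum_iH(Y_i\mid X_i,Z_i,\Phi_i)$.

\begin{example}[Erasure Channel]
Let $Y$ and $Z$ be outputs of $\BEC(s)$ and $\BEC(t)$, with $s<t$, and let
$\Phi_i$ be the BP estimate. The $i$th bracket equals $(t-s)H(X_i\mid\Phi_i)$.
Thus a newly revealed bit is charged only if BP had failed to determine it. This
is how guesses are counted by the Maxwell decoder of \cite{MMRU04,MMU08}.
\end{example}

\section{The Upper Bound on the MAP Threshold}\label{sec:bound}

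\begin{theorem}[Area Bound {\cite[Theorem~5]{MMRU05}}]\label{theo:main}
Let $(\lambda,\rho)$ have design rate $r$, let $\{\BMS(t)\}_{t\in[0,1]}$ be smooth
and degraded, and let $g^{\BP}$ be as in Definition~\ref{def:bpgexit}. Then, for
every $\ent\in[0,1]$,
\begin{equation}\label{eq:theorem}
\liminf_{n\to\infty}f_n(\ent)\ge r-\int_{\ent}^1g^{\BP}(t)\,\de t .
\end{equation}
If $\overline{\ent}$ is the largest point at which the right side vanishes, then
$\ent^{\MAP}\le\overline{\ent}$.
\end{theorem}

\begin{proof}
Let $s<t$. Because the family is degraded, we may apply
Lemma~\ref{lem:increment} to each code with $Y=Y(s)$ and $Z=Y(t)$. We do so
twice.

First let every $\Phi_i$ be constant. The $i$th bracket equals $t-s$ if $X_i$ is
uniform, and $0$ if $X_i$ is constant. Hence
\begin{equation}\label{eq:lipschitz}
0\le f_n(t)-f_n(s)\le t-s .
\end{equation}
So $f_n$ is Lipschitz. It is therefore the integral of its derivative, which
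exists almost everywhere and lies in $[0,1]$.

Next let $\Phi_i=\Phi_i^{\ell}(t)$. This gives
\[
\frac{f_n(t)-f_n(s)}{t-s}\le\frac1n\,\E_{\graph}\sum_{i=1}^n
\frac{H(X_i\mid Y_i(t),\Phi_i^{\ell}(t))-H(X_i\mid Y_i(s),\Phi_i^{\ell}(t))}{t-s}.
\]
The right side is a finite average of the difference quotients that define
\eqref{eq:bpgexit}. Letting $s\uparrow t$ yields $f_n'(t)\le g_n^{\BP,\ell}(t)$
wherever $f_n'(t)$ exists. Now let $n\to\infty$ and then $\ell\to\infty$. For
almost every $t$ we get
\[
0\le\limsup_{n\to\infty}f_n'(t)\le g^{\BP}(t).
\]
Since $f_n(1)\ge r$ and $f_n'\le1$, Fatou's lemma gives
\[
\liminf_{n\to\infty}f_n(\ent)\ge r-\limsup_{n\to\infty}\int_{\ent}^1f_n'(t)\,\de t
\ge r-\int_{\ent}^1g^{\BP}(t)\,\de t .
\]
This is \eqref{eq:theorem}. Its right side is non-decreasing in $\ent$ and has no
zero beyond $\overline{\ent}$. It is therefore positive on $(\overline{\ent},1]$,
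which gives $\ent^{\MAP}\le\overline{\ent}$.
\end{proof}

Discussion: The saving comes from comparing with BP before any derivative is
taken. At that stage the comparison amounts to adding a non-negative mutual
information. The MAP entropy is needed only as a function of one real parameter,
and its regularity follows from the same inequality.

\section{The Bound Without Smoothness}\label{sec:nonsmooth}

In practice $g^{\BP}$ is computed by density evolution. We now prove the bound
directly in that form, which needs no smoothness. Describe a BMS channel by its
$L$-density $\dc$, the law of its log-likelihood ratio given the input $+1$, and
write $f_n(\dc)$ for the corresponding normalized entropy. Let
$H(\dc)=\int\dc(z)\log_2(1+e^{-z})\,\de z$, and let $\star$ denote convolution.
Then $H(\dc\star\da)$ is the entropy of a uniform bit given independent
observations through $\dc$ and $\da$. It is linear in $\da$.

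We use the following standard facts \cite{RiU01}, \cite[Chapters~3 and~4]{RiU08}.
\begin{enumerate}
\item[(F1)] For fixed $\ell$, the depth-$\ell$ computation graph of a uniformly
chosen bit of $\graph$ converges in law, as $n\to\infty$, to a random tree $T$
that takes finitely many values.
\item[(F2)] Suppose that the channel is $\dc$ and that the computation graph of
bit $i$ is the tree $T$. Whichever codeword is sent, $X_i\Phi_i^{\ell}$ has the
same symmetric $L$-density $\da_T$. The average of $\da_T$ over $T$ is the
extrinsic density $\da^{\ell}(\dc)$ of density evolution.
\item[(F3)] As $\ell\to\infty$, $\da^{\ell}(\dc)$ converges to a limit
$\da(\dc)$, and $H(\dc'\star\da^{\ell}(\dc))\to H(\dc'\star\da(\dc))$ for every
BMS channel $\dc'$.
\end{enumerate}

\begin{lemma}[Two Channels]\label{lem:two}
Let $\dc$ and $\dc'$ be BMS channels, with $\dc$ degraded with respect to $\dc'$.
Let $\da$ be $\da(\dc)$, or $\da^{\ell}(\dc)$ for some $\ell$. Then
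\[
\limsup_{n\to\infty}\,\bigl[f_n(\dc)-f_n(\dc')\bigr]
\le H(\dc\star\da)-H(\dc'\star\da).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:increment}, with $Y$ and $Z$ the outputs of $\dc'$ and
$\dc$, and with $\Phi_i$ the BP estimate after $\ell$ iterations on $Z$. Suppose
that the computation graph of bit $i$ is a tree $T$. If $X_i$ is uniform, then by
(F2) the $i$th bracket equals $H(\dc\star\da_T)-H(\dc'\star\da_T)$. This
difference is non-negative by degradation, so it also bounds the bracket when
$X_i$ is constant. The remaining brackets are at most $1$, and by (F1) their
expected number is $o(n)$. Averaging gives the claim for $\da^{\ell}(\dc)$, and
(F3) gives it for $\da(\dc)$.
\end{proof}

\begin{corollary}[Area Bound for Degraded Channels]\label{cor:nonsmooth}
Let $(\lambda,\rho)$ have design rate $r$.
\begin{enumerate}
\item[(i)] Let $\dc_0,\dots,\dc_m$ be BMS channels, each degraded with respect to
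the preceding one, with $H(\dc_m)=1$. Then, for every $\ell$,
\[
\liminf_{n\to\infty}f_n(\dc_0)\ge r-\sum_{k=1}^m
\bigl[H(\dc_k\star\da^{\ell}(\dc_k))-H(\dc_{k-1}\star\da^{\ell}(\dc_k))\bigr].
\]
\item[(ii)] Let $\{\dc_t\}_{t\in[0,1]}$ be any degraded family of BMS channels
with $H(\dc_t)=t$. Then \eqref{eq:theorem} holds with $g^{\BP}$ replaced by any
integrable function $\gamma$ such that, for almost every $t$,
\begin{equation}\label{eq:gamma}
\gamma(t)\ge\liminf_{s\uparrow t}
\frac{H(\dc_t\star\da(\dc_t))-H(\dc_s\star\da(\dc_t))}{t-s}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), sum Lemma~\ref{lem:two} along the chain and use $f_n(\dc_m)\ge r$. For
(ii), put $f=\liminf_nf_n$. By \eqref{eq:lipschitz}, which used only degradation,
$f$ is Lipschitz. Also $f(t)-f(s)\le\limsup_n[f_n(t)-f_n(s)]$, so
Lemma~\ref{lem:two} gives $f'\le\gamma$ almost everywhere. Integrate from $\ent$
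to $1$ and use $f(1)\ge r$.
\end{proof}

Discussion: For a smooth family, the right side of \eqref{eq:gamma} is
$\partial_sH(\dc_s\star\da(\dc_t))|_{s=t}$. This is the density evolution formula
for $g^{\BP}(t)$ used in \cite{MMRU05}, so the bound is proved under either
description of $g^{\BP}$. Part (i) requires only finitely many iterations at
finitely many channels. For $m=1$ it is Shannon's bound $r-1+H(\dc_0)$. Area
theorems under weakened regularity assumptions also appear in \cite{ReP24}.

\begin{example}[$(3,6)$ Ensemble over the BEC]
Take $\ell=1$ and the chain $\BEC(\ent)$, $\BEC(0.6)$, $\BEC(1)$, with
$\ent\le0.6$. At $\BEC(0.6)$ the extrinsic erasure probability after one
iteration is $(1-0.4^5)^3<0.97$. Part (i) gives
$\liminf_nf_n(\ent)\ge0.5-0.4-0.97\,(0.6-\ent)$, which is positive at
$\ent=0.497$. One intermediate channel thus suffices to separate $\ent^{\MAP}$
from the Shannon threshold $1/2$.
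\end{example}

\section{Relation to the Area Theorem}\label{sec:area}

We have not used the generalized area theorem \cite[Theorem~1]{MMRU05}. For
completeness we prove it in a finite form, which requires neither degradation nor
smoothness. The argument is the chain rule step of \cite{MMRU04,MMRU05}, and we
claim no simplification of it.

\begin{theorem}[Area Theorem, Finite Form]\label{theo:area}
Let $X$ have any distribution on $\mathcal X^n$, with $\mathcal X$ finite. Let
$Y$ and $Z$ be the outputs of two memoryless channels with input $X$, and let
$\Omega$ be a further observation. Assume that $\Omega$ and the $n$ pairs
$(Y_i,Z_i)$ are mutually independent given $X$. With
$V_i=(Y_{<i},Z_{>i},\Omega)$,
\[
H(X\mid Z,\Omega)-H(X\mid Y,\Omega)
=\sum_{i=1}^n\bigl[H(X_i\mid Z_i,V_i)-H(X_i\mid Y_i,V_i)\bigr].
\]
\end{theorem}

\begin{proof}
Given $X_i$, the symbol $Y_i$ is independent of $(X,V_i)$. Hence
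$I(X;Y_i\mid V_i)=I(X_i;Y_i\mid V_i)$, and the same holds for $Z_i$. Subtracting
the two identities shows that the $i$th bracket equals
$H(X\mid Z_i,V_i)-H(X\mid Y_i,V_i)$. These terms telescope.
\end{proof}

Discussion: Give the $i$th channel a parameter $\epsilon_i$, and let the two
memoryless channels differ only in that parameter. Only the $i$th bracket
survives, so $H(X\mid Y,\Omega)$ and $H(X_i\mid Y,\Omega)$ have the same
increments in $\epsilon_i$. At every point where the former is differentiable we
therefore recover the identity of \cite{MMRU05},
\[
\de H(X\mid Y,\Omega)=\sum_{i=1}^n
\frac{\partial H(X_i\mid Y,\Omega)}{\partial\epsilon_i}\,\de\epsilon_i .
\]
When $Z$ is obtained from $Y$ by degradation and $\Omega$ is absent, the $i$th
bracket is the term $I(X;Y_i\mid Z,Y_{<i})$ in the proof of
Lemma~\ref{lem:increment}. That proof bounds this term at once, so it never has
to be differentiated.

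\section{Conclusion}\label{sec:conclusion}

The area bound on the MAP threshold is a single-letter converse, applied to each
small step along a degraded family of channels, with BP as the predictor. Seen in
this way it needs only the chain rule and the integration of a Lipschitz
function.

We have not addressed the tightness of the bound, nor the results of
\cite{MMRU05} on extended BP curves, BP marginals and the matching condition.
The argument does locate the loss: Lemma~\ref{lem:increment} falls short of
equality by exactly $\sum_iI(Z,Y_{<i};Y_i\mid Z_i,\Phi_i)$, the information about
the cleaner outputs that the predictor misses. It would be interesting to
estimate this quantity directly.

\end{document}
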